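# Step-Size Resonances and the Sharp Generalization Exponent of Heavy-Tailed SGD with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing generalization bounds for SGD with momentum (SGDm) under $\alpha$-stable noise, $1<\alpha<2$, pass through a Lévy-driven SDE and pay an additive term in the step-size. We show that, uniformly in the momentum, the algorithm generalizes polynomially worse than this SDE. For ridge-regularized quadratic losses with bounded non-degenerate data, in any dimension and for almost every step-size, the largest generalization error over the friction parameter is $n^{-(4+\alpha)/6+o(1)}$. No step-size gives a better exponent, and a dense set of step-sizes gives the exponent $1/2$. In contrast, the SDE attains $n^{-1+o(1)}$ for almost every ridge parameter, and the algorithm attains $1/n$ under Gaussian noise. In dimension one, we also show that the friction-uniform Wasserstein stability has exact order $1/n+\eta^{1+\alpha}$, where $\eta$ is the step-size. The cause is arithmetic: under heavy tails, the stationary law changes abruptly near rational rotation numbers of the iteration.

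## 1. Introduction

A learner who wants a small population risk $\mathbb E_{x\sim\mathcal D}f(\theta,x)$ sees only an i.i.d. sample $X_n=\{x_1,\dots,x_n\}$, and so works with $\widehat F(\theta,X_n)=\frac1n\sum_i f(\theta,x_i)$. We study the gap between test and training performance when $\widehat F$ is minimized by heavy-tailed SGDm:

$$v_{j+1}=(1-\eta\gamma)v_j-\eta\nabla\widehat F(\theta_j,X_n)+\zeta\xi_{j+1},\qquad \theta_{j+1}=\theta_j+\eta v_{j+1}.\tag{1}$$

Here $\eta$ is the step-size, $\gamma$ is the friction, and $\xi_j=L_{j\eta}-L_{(j-1)\eta}$ for an $\alpha$-stable Lévy process $L$. The momentum coefficient is $1-\eta\gamma$. The continuous-time model of (1) is

$$d\theta_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-\nabla\widehat F(\theta_t,X_n)\,dt+\zeta\,dL_t.\tag{2}$$

Without momentum, stability under stable noise was studied by Raj et al. (2023a) for least squares and by Raj et al. (2023b) for more general losses. For momentum methods without injected noise, stability bounds and instability examples appear in Chen et al. (2018), Attia and Koren (2021), Ramezani-Kebrya et al. (2024) and Lei et al. (2026).

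The closest work to ours is Dang et al. (2025), who combine momentum with heavy tails. They analyze (2) and then add a discretization error. This gives stability and generalization bounds for (1) of the form

$$C/n+C'\eta^{1/\alpha}\tag{3}$$

(their Corollaries 13 and 14). They conclude that small step-sizes let the algorithm inherit the generalization behavior of the SDE. The constants in (3) depend on the friction through non-explicit ergodicity estimates.

Since momentum coefficients close to one are common, it is natural to ask whether the SDE rate holds for the algorithm uniformly in $\gamma$, without the second term of (3). We show that it does not, already for quadratic losses, and we find the rate that does hold. Our contributions are the following.

- **A lower bound for every step-size.** The friction-uniform generalization error of (1) is never $o(n^{-(4+\alpha)/6})$ (Theorem 2). This holds for every bounded data distribution satisfying a mild non-degeneracy condition.
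- **A matching upper bound.** The exponent $(4+\alpha)/6$ is attained for almost every step-size, in every dimension and for all Lipschitz surrogate losses (Theorem 3 and Corollary 4).
- **A separation from the SDE.** The exponent returns to $1$ for the SDE, for almost every ridge parameter (Theorem 7). It also returns to $1$ for the algorithm under Gaussian noise (Proposition 8).
- **The exact step-size term.** In dimension one, the best friction-uniform stability bound has order $1/n+\eta^{1+\alpha}$ (Theorem 9).

The mechanism has relatives in other areas. The limit law of the periodogram of a stable sequence depends on whether the frequency is a rational multiple of $\pi$ (Klüppelberg and Mikosch, 1993). Step-size resonances occur in symplectic integrators for nonlinear forces (Mandziuk and Schlick, 1995), and SGDm can resonate with periodic covariate shift (Banman et al., 2022). In our setting the force is linear and the data are i.i.d. Like Raj et al. (2023a), we start from the characteristic function of the stationary law.

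## 2. Technical Background and Notations

**Stable noise.** The process $L$ is rotationally symmetric in $\mathbb R^d$, with $\mathbb Ee^{iu\cdot L_t}=e^{-t\|u\|^\alpha}$. We take $1<\alpha<2$ except in Proposition 8.

**Generalization error.** Let $\mathcal L$ be the class of measurable surrogate losses $\ell$ such that $\ell(\cdot,x)$ is $1$-Lipschitz and $\ell(0,x)=0$. The last requirement is only a normalization. Put $R(\theta)=\mathbb E_{x\sim\mathcal D}\ell(\theta,x)$ and $\widehat R(\theta,X_n)=\frac1n\sum_i\ell(\theta,x_i)$. Given $X_n$, let $\theta_\infty$ have the stationary law of the parameter in (1). Define

$$\mathrm{gen}_n(\eta,\gamma;\ell)=\mathbb E\big[R(\theta_\infty)-\widehat R(\theta_\infty,X_n)\big],\qquad \mathcal G_n(\eta,\gamma)=\sup_{\ell\in\mathcal L}|\mathrm{gen}_n(\eta,\gamma;\ell)|.$$

We define $\mathcal G_n^{\rm sde}(\gamma)$ in the same way from (2).

**Wasserstein stability.** We write $\mathcal W_p$ for the $p$-Wasserstein distance, and $X_n\cong\widehat X_n$ for datasets that differ in one point. A uniform bound on $\mathcal W_1$ between the outputs on such datasets also bounds $\mathcal G_n$ (Hardt et al., 2016, Theorem 2.2, and duality).

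**Diophantine approximation.** Let $\langle t\rangle=\operatorname{dist}(t,\mathbb Z)$. For an integer vector $k$, put $|k|=\max_i|k_i|$ and $\Pi(k)=\prod_i\max\{1,|k_i|\}$.

**Theorem 1** (Kleinbock and Margulis, 1998, Theorem A). *Let $f_1,\dots,f_m$ be real analytic on an open interval, with $1,f_1,\dots,f_m$ linearly independent over $\mathbb R$. For almost every $t$, the vector $y=(f_i(t))_i$ has the following property. For each $\delta>0$ there is $c_\delta>0$ such that $\langle k\cdot y\rangle\ge c_\delta\Pi(k)^{-1-\delta}$ for all $k\in\mathbb Z^m\setminus\{0\}$.*

The original statement allows finitely many exceptional $k$. This excludes exact integer relations, so the exceptions can be absorbed into $c_\delta$.

**Constants.** Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ may depend on the learning problem and on $\alpha,\eta,\delta$. They never depend on $n$, $\gamma$ or $\ell$.

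## 3. Assumptions and the Generalization Rate

The data lie in the unit ball of $\mathbb R^d$, and

$$f(\theta,x)=\tfrac12(\theta^\top x)^2+\tfrac\lambda2\|\theta\|^2,\qquad\lambda>0.$$

This is the quadratic loss of Dang et al. (2025) with a ridge term, which makes their Conditions H1–H3 hold. The empirical and population Hessians are $\widehat H=\lambda I+\frac1n\sum_ix_ix_i^\top$ and $H=\mathbb E\widehat H$. Fix $\bar\gamma\in(0,\sqrt\lambda)$ and let

$$0<\gamma\le\bar\gamma,\qquad 0<\eta<\frac{2}{\sqrt{\lambda+1}+\bar\gamma},\qquad \zeta=\gamma^{1/\alpha}.\tag{4}$$

All step-sizes, and all suprema over $\gamma$, refer to these ranges.

The choice of $\zeta$ keeps $\mathbb E\|\theta_\infty\|\asymp1$ as $\gamma\to0$, so our lower bounds are not caused by growing iterates. Since the dynamics are linear, any other choice multiplies both $\mathcal G_n$ and $\mathcal G_n^{\rm sde}$ by $\zeta\gamma^{-1/\alpha}$.

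**Assumptions.** The first condition is used for lower bounds and the second for upper bounds.

**Condition A1.** *$H$ has a simple eigenvalue $\kappa$, with unit eigenvector $\mathbf e$, such that $|\mathbf e\cdot x|$ is not almost surely constant.*

**Condition A2.** *All eigenvalues of $H$ are simple.*

Neither condition depends on $\lambda$. Under A1, define

$$\ell_*(\theta,x)=|\mathbf e\cdot x|\,|\mathbf e\cdot\theta|,\qquad \vartheta_0=\tfrac2\pi\arcsin(\eta\sqrt\kappa/2).$$

For $d=1$, $\ell_*$ is the surrogate $|\theta^\top x|$ used in the synthetic experiments of Dang et al. Without friction, one step of (1) rotates the mode $\mathbf e$ by the angle $\pi\vartheta_0$.

**Generalization rate.** We begin with the lower bounds.

**Theorem 2.** *Assume A1.*

1. *If $\vartheta_0$ is irrational, then $\sup_\gamma\mathrm{gen}_n(\eta,\gamma;\ell_*)\ge c\,n^{-(4+\alpha)/6}$ for infinitely many $n$.*
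2. *If $\vartheta_0$ is rational, then $\sup_\gamma|\mathrm{gen}_n(\eta,\gamma;\ell_*)|\ge c\,n^{-1/2}$ for all large $n$.*
3. *For almost every $\eta$, there are frictions $\gamma_n=n^{-1/3+o(1)}$ such that $\mathrm{gen}_n(\eta,\gamma_n;\ell_*)\ge n^{-(4+\alpha)/6-o(1)}$ as $n\to\infty$.*

The next result shows that these exponents are sharp.

**Theorem 3.** *Assume A2 and let $n\ge3$.*

1. *For every $\eta$, we have $\sup_\gamma\mathcal G_n(\eta,\gamma)\le C\sqrt{(\log n)/n}$.*
2. *For almost every $\eta$, every $\delta>0$ and all $\gamma$,*

$$\mathcal G_n(\eta,\gamma)\le C\,n^{-1+\delta}\Big(1+\min\{\gamma^{-1/2},\ \gamma\sqrt n\}\Big)^{2-\alpha}.$$

The minimum is at most $n^{1/6}$, with equality at $\gamma=n^{-1/3}$. Together with Theorem 2(3), this gives our main conclusion.

**Corollary 4.** *Assume A1 and A2. For almost every step-size,*

$$\sup_\gamma\mathcal G_n(\eta,\gamma)=n^{-\frac{4+\alpha}{6}+o(1)}.$$

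**Remark 5.** The following picture explains the exponent and guides the proofs. As a function of the rotation number, the scale of the stationary law has a dip at each fraction $p/q$, of depth about $q^{-1-\alpha}$ and width about $\gamma/q$. Friction shifts the rotation number by an amount of order $\gamma$, so typically a dip with $q\approx\gamma^{-1/2}$ can be reached. Sampling shifts it by about $n^{-1/2}$. The effect is largest when this shift matches the width, that is, when $q\approx n^{1/6}$. The error is then about $q^{-1-\alpha}n^{-1/2}$.

**Remark 6.** The lower bound does not require extremely long training. By the series (A.4), the $j$-th iterate started from zero is within $C(1-\eta\gamma)^{j/2}$ of $\theta_\infty$ in $\mathcal W_1$. So Theorem 2(3) already holds after $n^{1/3+o(1)}$ iterations.

## 4. Comparison with the SDE and with Gaussian Noise

The loss in rate needs both discrete time and heavy tails.

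**Theorem 7.** *Assume A2. For almost every $\lambda>0$ and every $\delta>0$, we have $\sup_\gamma\mathcal G_n^{\rm sde}(\gamma)\le Cn^{-1+\delta}$. If $d=1$, then for every $\lambda$ and $\gamma$ the stationary parameter laws of (2) on neighboring datasets are within $C/n$ in $\mathcal W_1$.*

Under A1 and A2, for almost every $\lambda$ and then almost every $\eta$, Theorems 2 and 7 therefore give

$$\mathcal G_n(\eta,\gamma_n)\ \ge\ n^{(2-\alpha)/6-o(1)}\ \mathcal G^{\rm sde}_n(\gamma_n).$$

Both sides use the same friction and noise level, so this comparison does not depend on the normalization of $\zeta$.

**Proposition 8.** *If $\alpha=2$, then $\sup_\gamma\mathcal G_n(\eta,\gamma)\le C/n$ for every step-size and every data distribution on the unit ball.*

## 5. The Step-Size Term in the Stability Bound

We now pass from random data to worst-case data. Let $\mu_{X_n}$ be the law of $\theta_\infty$ in (1) for the dataset $X_n$.

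**Theorem 9.** *Let $d=1$. There are $c,C,\eta_0>0$, depending only on $\alpha,\lambda,\bar\gamma$, such that for all $\eta\le\eta_0$ and $n\ge2$,*

$$c\Big(\frac1n+\eta^{1+\alpha}\Big)\le\sup_\gamma\ \sup_{X_n\cong\widehat X_n}\mathcal W_1(\mu_{X_n},\mu_{\widehat X_n})\le C\Big(\frac1n+\eta^{1+\alpha}\Big).$$

Any friction-uniform version of the stability bound (3) must therefore keep a term that does not decay with $n$. For this problem the power $1/\alpha$ can be raised to $1+\alpha$, and no further.

## 6. Conclusion

Uniformly in the momentum, heavy-tailed SGDm on non-degenerate quadratic problems has generalization exponent $(4+\alpha)/6$ for almost every step-size. Its SDE model generically has exponent at least $1$. The difference comes from resonances that discretization creates and that Gaussian noise does not detect.

**Limitations and future work.** Our results concern uniformity in the friction, so they do not contradict (3) at a fixed $\gamma$. The lower bounds use specially chosen frictions, and their constants in Theorem 2 depend on $\eta$. The upper bounds are restricted to quadratic losses and do not track the dimension. It would be interesting to know whether the extra damping in Nesterov's method removes the effect.

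## References

- A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.
- K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe and M. White. Resonance in weight space: covariate shift can drive divergence of SGD with momentum. arXiv:2203.11992, 2022.
- Y. Chen, C. Jin and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv preprint, 2018.
- T. Dang, M. Barsbey, A. K. M. R. Sonet, M. Gürbüzbalaban, U. Şimşekli and L. Zhu. Algorithmic stability of stochastic gradient descent with momentum under heavy-tailed noise. arXiv:2502.00885, 2025.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
- D. Kleinbock and G. Margulis. Flows on homogeneous spaces and Diophantine approximation on manifolds. *Annals of Mathematics* 148, 1998.
- C. Klüppelberg and T. Mikosch. Spectral estimates and stable processes. *Stochastic Processes and their Applications* 47, 1993.
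- Y. Lei, Z. Wang and X. Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.
- M. Mandziuk and T. Schlick. Resonance in the dynamics of chemical systems simulated by the implicit midpoint scheme. *Chemical Physics Letters* 237, 1995.
- A. Raj, M. Barsbey, M. Gürbüzbalaban, L. Zhu and U. Şimşekli. Algorithmic stability of heavy-tailed stochastic gradient descent on least squares. *ALT*, 2023a.
- A. Raj, L. Zhu, M. Gürbüzbalaban and U. Şimşekli. Algorithmic stability of heavy-tailed SGD with general loss functions. *ICML*, 2023b.
- A. Ramezani-Kebrya, K. Antonakopoulos, V. Cevher, A. Khisti and B. Liang. On the generalization of stochastic gradient descent with momentum. *JMLR* 25, 2024.
- G. Samorodnitsky and M. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

# Appendix

Appendices A, B and C contain the proofs for Sections 3, 4 and 5, respectively.

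## A. Proofs of the Results in Section 3

### A.1 Notations

Let $\mathcal K$ be the set of symmetric matrices with spectrum in $[\lambda,\lambda+1]$, equipped with the Frobenius norm. For $G\in\mathcal K$, let $\mu_G$ be the law of $\theta_\infty$ when $\widehat H=G$. Put

$$r=\sqrt{1-\eta\gamma},\quad \rho=r^\alpha,\quad \varepsilon=\frac{1-\rho}{2\sqrt\rho},\quad a^\alpha=\frac{\eta^{1+\alpha}\gamma(1+\rho)}{2\rho(1-\rho)},\quad K(t)=\frac{\varepsilon^2}{\varepsilon^2+\sin^2\pi t}.$$

Since $\eta\bar\gamma<1$, we have $\varepsilon\asymp\gamma$ and $a\asymp1$. Also

$$K(t)\le\min\{1,\varepsilon^2/\langle t\rangle^2\},\qquad |K'(t)|\le\pi K(t)/\varepsilon.\tag{A.1}$$

**Rotation numbers.** By (4), $1-r<\eta\sqrt g<1+r$ for all $g\in[\lambda,\lambda+1]$ and $\gamma\in[0,\bar\gamma]$. Hence

$$2r\cos\pi\vartheta(\gamma,g)=1+r^2-\eta^2g$$

defines a smooth function $\vartheta$ with values in a compact subset of $(0,1)$. It satisfies

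$$\vartheta(0,g)=\tfrac2\pi\arcsin\frac{\eta\sqrt g}2,\qquad \partial_g\vartheta=\frac{\eta^2}{2\pi r\sin\pi\vartheta}>0,\qquad \partial_\gamma\vartheta(0,g)=\frac{\eta^3g}{4\pi\sin\pi\vartheta(0,g)}>0.\tag{A.2}$$

**Stable laws.** For $y\in\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $\Sigma(y)=\operatorname{diag}(|\sin\pi y_i|)$. For a probability measure $\nu$ on $\mathbb T^d$, let $\mathcal S_\nu$ be the law with characteristic function

$$u\mapsto\exp\Big(-\int\|\Sigma(y)u\|^\alpha\,\nu(dy)\Big).\tag{A.3}$$

Its coordinates are symmetric stable with scale at most $1$, so its first moment is bounded uniformly in $\nu$. We call $\nu$ *non-degenerate* if $\int\sin^2(\pi y_i)\,d\nu\ge c_0$ for all $i$, with a fixed $c_0>0$. Its Fourier coefficients are denoted by $\hat\nu(k)$.

**The stationary law.** Write $G=Q\operatorname{diag}(g_i)Q^\top$, and let $\vartheta(G)$ have entries $\vartheta_i=\vartheta(\gamma,g_i)$. Eliminating $v$ from (1) gives

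$$\theta_{j+1}=\big((1+r^2)I-\eta^2G\big)\theta_j-r^2\theta_{j-1}+\eta\zeta\xi_{j+1}.$$

The characteristic roots are $re^{\pm i\pi\vartheta_i}$, so the stationary law is unique and

$$\theta_\infty\overset d=\eta\zeta\sum_{j\ge1}r^{j-1}Q\operatorname{diag}\Big(\frac{\sin\pi j\vartheta_i}{\sin\pi\vartheta_i}\Big)Q^\top\xi_j.\tag{A.4}$$

Multiplying characteristic functions shows that $\mu_G$ is the law of $A(G)Y$ with $Y\sim\mathcal S_{\nu_G}$, where

$$A(G)=aQ\operatorname{diag}\Big(\frac1{\sin\pi\vartheta_i}\Big),\qquad \nu_G=\frac{1-\rho}{1+\rho}\sum_{j\in\mathbb Z}\rho^{|j|}\delta_{j\vartheta(G)},\qquad \hat\nu_G(k)=K(k\cdot\vartheta(G)).\tag{A.5}$$

The last identity is the Poisson kernel formula. The measure $\nu_G$ is non-degenerate uniformly in $\gamma$ and $G$, because $\int\sin^2(\pi y_i)\,d\nu_G=(1-K(\vartheta_i))/2$.

Under $\mu_G$, the variable $u\cdot\theta$ is symmetric stable with some scale $\mathcal N_G(u)$. Thus $\mathbb E|u\cdot\theta|=m_\alpha\mathcal N_G(u)$ for a constant $m_\alpha>0$. By (A.3) and (A.5), $\mathcal N_G$ is a seminorm bounded by $C\|u\|$.

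We use the classical Fourier expansion

$$|\sin\pi t|^\alpha=b_0-\sum_{m\ge1}b_m\cos2\pi mt,\qquad b_m=\frac{2^{1-\alpha}\Gamma(1+\alpha)\sin(\pi\alpha/2)\,\Gamma(m-\alpha/2)}{\pi\,\Gamma(m+1+\alpha/2)}.$$

In particular, $b_m>0$ and $b_m\asymp m^{-1-\alpha}$. If $u$ is a unit eigenvector of $G$ with eigenvalue $g$, and $t=\vartheta(\gamma,g)$, then

$$\mathcal N_G(u)=\frac{a\,F(t)^{1/\alpha}}{\sin\pi t},\qquad F(t):=b_0-\sum_{m\ge1}b_mK(mt).\tag{A.6}$$

Since $\sin^2\le|\sin|^\alpha\le1$, we have $(1-K(t))/2\le F(t)\le1$ for all $t$.

**Concentration.** Let $\mathcal B=\{G\in\mathcal K:\|G-H\|\le n^{-1/2}\log n\}$. This set is convex, and Hoeffding's inequality gives $\mathbb P(\widehat H\notin\mathcal B)\le Cn^{-2}$.

### A.2 Proof of Theorem 2

We first compute the effect of one resonance.

**Proposition 10.** *Assume A1. Fix $C_0>0$ and a compact set $J\subset\mathbb R\setminus\{0\}$. Let $n$ be large and $\gamma$ small, and let $p/q$ be a reduced fraction such that*

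$$\frac q{\sqrt n}\le\varepsilon\le\frac{C_0}{q^2},\qquad y_0:=\frac{\pi q}{\varepsilon}\Big(\vartheta(\gamma,\kappa)-\frac pq\Big)\in J.$$

*Then, with constants and thresholds independent of $p/q$,*

$$-\operatorname{sign}(y_0)\,\mathrm{gen}_n(\eta,\gamma;\ell_*)\ \ge\ \frac{c\,q^{-\alpha}}{\varepsilon n}-C\log^2n\,\Big(\frac1n+\frac{\varepsilon^\alpha}{\sqrt n}\Big).$$

*Proof.* Define the centered variables

$$W_n=n^{-1/2}\sum_i\big(|\mathbf e\cdot x_i|-\mathbb E|\mathbf e\cdot x|\big),\qquad Z_n=\sqrt n\,\mathbf e^\top(\widehat H-H)\mathbf e.$$

Conditioning on the data gives

$$\mathrm{gen}_n(\eta,\gamma;\ell_*)=-m_\alpha n^{-1/2}\,\mathbb E\big[W_n\,\mathcal N_{\widehat H}(\mathbf e)\big].\tag{A.7}$$

*Step 1: the profile of the dip.* Put

$$U(y)=\sum_{j\ge1}b_{jq}\frac{j^2y^2}{1+j^2y^2},\qquad \Lambda(y)=\big(F(p/q)+U(y)\big)^{1/\alpha}.$$

For small $\gamma$, the fraction $p/q$ is bounded away from the integers. So $F(p/q)\ge c$ and $\Lambda\asymp1$. The derivative $\Lambda'$ is odd, and for $y>0$,

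$$c\,q^{-1-\alpha}\frac{y}{(1+y^2)^2}\le\Lambda'(y)\le C\sum_jj\,b_{jq}\le Cq^{-1-\alpha}.\tag{A.8}$$

The lower bound keeps only the term $j=1$. The upper bound uses $\alpha>1$.

*Step 2: reduction to the profile.* Suppose $\widehat H\in\mathcal B$, so that $|Z_n|\le\log n$. Since $\kappa$ is simple, $\widehat H$ has a unit eigenvector and corresponding eigenvalue

$$\hat{\mathbf e}=\mathbf e+O(n^{-1/2}\log n),\qquad \hat\kappa=\kappa+n^{-1/2}Z_n+O(n^{-1}\log^2n).$$

Taylor's formula and $q/\varepsilon\le\sqrt n$ give

$$\frac{\pi q}\varepsilon\Big(\vartheta(\gamma,\hat\kappa)-\frac pq\Big)=y_0+\sigma Z_n+O(n^{-1/2}\log^2n),\qquad \sigma:=\pi\,\partial_g\vartheta(\gamma,\kappa)\frac q{\varepsilon\sqrt n}\in(0,C].$$

Apply (A.6) to $\hat{\mathbf e}$, and then Lemma 12 with $Y=C\log n$. Since $\mathcal N_{\widehat H}$ and $\Lambda$ are uniformly Lipschitz,

$$\mathcal N_{\widehat H}(\mathbf e)=\frac{a}{\sin\pi\vartheta(\gamma,\kappa)}\Lambda(y_0+\sigma Z_n)+O\big((n^{-1/2}+\varepsilon^\alpha)\log^2n\big).\tag{A.9}$$

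Both $\mathcal N_{\widehat H}(\mathbf e)$ and $\Lambda$ are bounded, and $\mathbb EW_n^2\le1$. So the event $\widehat H\notin\mathcal B$ changes the expectation in (A.7) by $O(1/n)$.

*Step 3: the main term.* Let

$$\psi(w,z)=q^{1+\alpha}\sigma^{-1}w\,[\Lambda(y_0+\sigma z)-\Lambda(y_0)].$$

By (A.8), $\|\nabla\psi(w,z)\|\le C(|w|+|z|)$. By the central limit theorem and equality of second moments, $(W_n,Z_n)$ converges in $\mathcal W_2$ to a centered Gaussian pair $(W,Z)$. Hence, uniformly in $q,\gamma,\sigma,y_0$,

$$\mathbb E\psi(W_n,Z_n)=\mathbb E\psi(W,Z)+o(1)=\operatorname{Cov}(W,Z)\,q^{1+\alpha}\,\mathbb E\Lambda'(y_0+\sigma Z)+o(1).$$

The second equality is Gaussian integration by parts. By A1,

$$\operatorname{Cov}(W,Z)=\operatorname{Cov}\big(|\mathbf e\cdot x|,|\mathbf e\cdot x|^2\big)>0.$$

Suppose $y_0>0$. For every $y>0$, the density of $y_0+\sigma Z$ is larger at $y$ than at $-y$. Since $\Lambda'$ is odd, (A.8) yields

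$$q^{1+\alpha}\,\mathbb E\Lambda'(y_0+\sigma Z)\ge c\,\mathbb E\frac{y_0+\sigma Z}{(1+(y_0+\sigma Z)^2)^2}.$$

The right side is continuous and strictly positive on $\{y_0>0,\ \sigma\ge0\}$. It is therefore bounded below on our compact range of parameters. The case $y_0<0$ is symmetric. Since $\mathbb EW_n=0$, for large $n$ we obtain

$$\operatorname{sign}(y_0)\,\mathbb E[W_n\Lambda(y_0+\sigma Z_n)]\ge c\,\sigma q^{-1-\alpha}.$$

Inserting this and (A.9) into (A.7) proves the claim. ∎

*Proof of Theorem 2.* Write $t(\gamma)=\vartheta(\gamma,\kappa)$ and regard $\varepsilon$ as a function of $\gamma$. We have $t(0)=\vartheta_0$, $t'(0)>0$ by (A.2), and $\varepsilon'(0)=\alpha\eta/4>0$.

(1) Every second continued fraction convergent $p/q$ of $\vartheta_0$ satisfies $0<\Delta:=p/q-\vartheta_0<q^{-2}$. Consider the equation

$$t(\gamma)+\frac{\varepsilon(\gamma)}{\pi q}=\frac pq.$$

On a fixed interval starting at $\gamma=0$, the derivative of the left side lies between two positive constants independent of $q$. For large $q$ there is therefore a solution $\gamma^{(q)}\asymp\Delta$. It has $y_0=-1$ and $\varepsilon\le C_0q^{-2}$.

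Take $n=n_q:=\lceil q^2/\varepsilon^2\rceil$, so that $cq^6\le n\le C\varepsilon^{-3}$. The main term in Proposition 10 has order $q^{-1-\alpha}n^{-1/2}$. The error is

$$O\big((q^{-3}+q^{-2\alpha})\,n^{-1/2}\log^2q\big),$$

which is of smaller order because $1<\alpha<2$. Finally, $q\le Cn^{1/6}$ gives $q^{-1-\alpha}n^{-1/2}\ge cn^{-(4+\alpha)/6}$.

(2) Let $\vartheta_0=p/q$, and choose $\gamma$ so that $\varepsilon=q/\sqrt n$. Then $y_0\to\pi q\,t'(0)/\varepsilon'(0)>0$ as $n\to\infty$. Proposition 10 gives $|\mathrm{gen}_n|\ge cq^{-1-\alpha}n^{-1/2}-o(n^{-1/2})$.

(3) By Theorem 1 with $m=1$, for almost every $\eta$ the convergents of $\vartheta_0$ satisfy $|\vartheta_0-p_j/q_j|=q_j^{-2+o(1)}$. Since $|\vartheta_0-p_j/q_j|<1/(q_jq_{j+1})$, it follows that $q_{j+1}=q_j^{1+o(1)}$. Also $n_q=q^{6+o(1)}$.

Given $n$, take the largest denominator $q$ from part (1) with $n_q\le n$, and set $\gamma_n=\gamma^{(q)}$. Then $q=n^{1/6+o(1)}$ and $\varepsilon\asymp\gamma_n=n^{-1/3+o(1)}$. The main term in Proposition 10 is $n^{-(4+\alpha)/6+o(1)}$. The error terms are $n^{-1+o(1)}$ and $n^{-(3+2\alpha)/6+o(1)}$, and both are of smaller order. ∎

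### A.3 Proof of Theorem 3

For $k\in\mathbb Z^d\setminus\{0\}$, let $w_k=\Pi(k)^{-1}|k|^{-\alpha}$. Since $|k|\ge\Pi(k)^{1/d}$ and $\alpha>1$,

$$\sum_{k\ne0}|k|\,w_k<\infty.\tag{A.10}$$

Because $\mathcal G_n\le C$, we may assume that $n$ is large.

**Proposition 11.** *Assume A2. Put $M=\varepsilon\sqrt n$ and*

$$B=\sup_{G\in\mathcal B}\ \sum_{k\ne0}w_k\min\{1,|k|/M\}\,K(k\cdot\vartheta(G)).$$

*Then $\mathcal G_n(\eta,\gamma)\le C/n+CB\sqrt{(\log n)/n}$.*

*Proof.* We split the stationary law into a part that is stable under replacing a data point and a part that is uniformly small.

By A2, the maps $A$ and $\vartheta$ in (A.5) can be chosen Lipschitz on $\mathcal B$, uniformly in $\gamma$. Let $\nu_G^M$ be the convolution of $\nu_G$ with the wrapped Gaussian whose Fourier coefficients are $e^{-\|k\|^2/M^2}$. This measure is still non-degenerate. Let $\mu_G^M$ be the law of $A(G)Y$ with $Y\sim\mathcal S_{\nu_G^M}$. Lemma 13 gives

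$$\mathcal W_1(\mu_G,\mu_G^M)\le CB\qquad(G\in\mathcal B).\tag{A.11}$$

Next, note that $|k|e^{-\|k\|^2/M^2}\le M\min\{1,|k|/M\}$. Apply Lemma 13 and integrate the derivative bound (A.1) along the segment from $G$ to $G'$. This gives

$$\mathcal W_1(\mu_G^M,\mu_{G'}^M)\le C(1+BM/\varepsilon)\|G-G'\|=C(1+B\sqrt n)\|G-G'\|\qquad(G,G'\in\mathcal B).\tag{A.12}$$

Fix $\ell\in\mathcal L$ and put

$$h_G(x)=\int\ell(\theta,x)\,\mu_G^M(d\theta),\qquad D_G(x)=\int\ell(\theta,x)\,(\mu_G-\mu_G^M)(d\theta).$$

Let $\widehat G$ be the projection of $\widehat H$ onto $\mathcal B$, and let $\mathcal D_n$ be the empirical measure. Then

$$\mathrm{gen}_n=\mathbb E(\mathcal D-\mathcal D_n)h_{\widehat G}+\mathbb E(\mathcal D-\mathcal D_n)D_{\widehat G}+O(n^{-2}).$$

*The first term.* Let $\widehat G'$ be computed after replacing $x_1$ by an independent copy. The first term equals $\mathbb E[h_{\widehat G'}(x_1)-h_{\widehat G}(x_1)]$. Since $\|\widehat G-\widehat G'\|\le2/n$, (A.12) bounds its absolute value by $C/n+CB/\sqrt n$.

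*The second term.* Partition $\mathcal B$ according to the integers $\lfloor nG_{ij}\rfloor$ and $\lfloor nK(k\cdot\vartheta(G))\rfloor$, $0<|k|\le n$. By (A.10), $\sum_{|k|>n}w_k\le C/n$. So Lemma 13 gives $\|D_G-D_{G'}\|_\infty\le C/n$ within each class.

There are at most $n^C$ classes, uniformly in $\gamma$. Indeed, $K$ has $O(n)$ intervals of monotonicity in $[-Cn,Cn]$, so $\lfloor nK\rfloor$ has $O(n^2)$ discontinuities there. The second family of integers is thus determined by the position of $\vartheta(G)$ relative to $O(n^{d+2})$ hyperplanes in $\mathbb R^d$. Such an arrangement has $O(n^{d(d+2)})$ faces.

Choose one representative of each class. By (A.11), each has $\|D_G\|_\infty\le CB$. Hoeffding's maximal inequality now gives

$$\mathbb E\sup_{G\in\mathcal B}|(\mathcal D-\mathcal D_n)D_G|\le C/n+CB\sqrt{(\log n)/n}.\qquad∎$$

*Proof of Theorem 3.* Part (1) follows from $B\le\sum_kw_k<\infty$.

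For part (2), let $\kappa_1,\dots,\kappa_d$ be the eigenvalues of $H$, and put $\vartheta^0=(\vartheta(0,\kappa_i))_i$. As functions of $\eta$, the constant $1$ and the functions $\arcsin(\eta\sqrt{\kappa_i}/2)$ are linearly independent. Indeed, comparing Taylor coefficients in a linear relation gives $\sum_ic_i\kappa_i^{j+1/2}=0$ for all $j\ge0$, and the $\kappa_i$ are distinct and positive. By Theorem 1, for almost every $\eta$ the vector $\vartheta^0$ satisfies the hypothesis of Lemma 15 with $\iota=0$.

Put $s=\gamma+n^{-1/2}\log n$. Then $\varepsilon\le Cs$, and $\|\vartheta(G)-\vartheta^0\|\le Cs$ on $\mathcal B$. Since $s\sqrt n\le C\max\{1,M\}\log n$, for $N\ge1$ we have

$$\min\{1,N/M\}\le C\log n\cdot\min\{1,N/(s\sqrt n)\}.\tag{A.13}$$

Group the vectors $k$ by the powers of two $N_i$ for which $N_i/2<\max\{1,|k_i|\}\le N_i$, and put $N=\max_iN_i$. Within a group, $w_k\asymp N^{-\alpha}/\prod_iN_i$. For a given $N$ there are $O((1+\log N)^d)$ groups. Lemma 15 and (A.13) therefore give, with $N$ ranging over powers of two,

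$$\begin{aligned}B&\le Cs^{-\delta}\log n\sum_N(1+\log N)^dN^{-\alpha}\min\Big\{1,\frac N{s\sqrt n}\Big\}\min\{sN,\sqrt s\}\\&=\frac{Cs^{-\delta}\log n}{\sqrt n}\sum_N(1+\log N)^dN^{-\alpha}\min\{N,s\sqrt n\}\min\{N,s^{-1/2}\}.\end{aligned}$$

Let $N_*=1+\min\{s\sqrt n,s^{-1/2}\}$. The product of the last two minima is at most $N\min\{N,N_*\}$. Since $1<\alpha<2$, the sum is at most $C(\log n)^dN_*^{2-\alpha}$. Finally,

$$s^{-\delta}\le n^{\delta/2},\qquad N_*\le C\log n\,\big(1+\min\{\gamma\sqrt n,\gamma^{-1/2}\}\big).$$

Proposition 11 completes the proof. ∎

### A.4 Technical Lemmas

The first lemma isolates one dip of $F$ from all the others.

**Lemma 12.** *Let $p/q$ be reduced, $\varepsilon\le C_0q^{-2}$ and $Y\ge1$. With $U$ as in the proof of Proposition 10, uniformly in $q$ and $|y|\le Y$,*

$$F\Big(\frac pq+\frac{\varepsilon y}{\pi q}\Big)=F\Big(\frac pq\Big)+U(y)+O\big((\varepsilon Y)^\alpha\big).$$

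*Proof.* Both $F$ and $U$ are bounded, so we may assume $\varepsilon Y\le1$. With $t=\varepsilon y/(\pi q)$,

$$F(p/q+t)-F(p/q)=\sum_{m\ge1}b_m\big[K(mp/q)-K(mp/q+mt)\big].$$

The terms with $m>1/(\varepsilon Y)$ contribute $O((\varepsilon Y)^\alpha)$, and so do the terms of $U$ with $jq>1/(\varepsilon Y)$. Now let $m\le1/(\varepsilon Y)$.

If $m=jq$, then $|j\varepsilon y|\le1$. For $|z|\le1$ we have $\sin^2z\asymp z^2$ and $\sin^2z=z^2+O(z^4)$. Hence the bracket equals

$$1-\frac{\varepsilon^2}{\varepsilon^2+\sin^2(j\varepsilon y)}=\frac{j^2y^2}{1+j^2y^2}+O(\varepsilon^2).$$

If $q\nmid m$, then $\langle mp/q\rangle\ge1/q$ and $|mt|\le1/(\pi q)$. So $|K'|\le C\varepsilon^2q^3$ between the two arguments, and the bracket is $O(m\varepsilon^3q^2Y)=O(m\varepsilon^2Y)$.

The claim follows from $\sum_mmb_m<\infty$ and $\varepsilon^2Y\le(\varepsilon Y)^\alpha$. ∎

The next lemma bounds the Wasserstein distance between stable laws by Fourier coefficients on the torus.

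**Lemma 13.** *If $\nu$ and $\nu'$ are non-degenerate, then*

$$\mathcal W_1(\mathcal S_\nu,\mathcal S_{\nu'})\le C\sum_{k\ne0}w_k\,|\hat\nu(k)-\hat\nu'(k)|,$$

*where $C$ depends only on $\alpha,d,c_0$.*

*Proof.* By duality, truncation and mollification, it suffices to test against $1$-Lipschitz functions $h\in C_c^\infty(\mathbb R^d)$. For $\tau\in[0,1]$, put $\nu_\tau=(1-\tau)\nu+\tau\nu'$. Let $h_\tau(\theta)=\mathbb Eh(\theta+Y)$ with $Y\sim\mathcal S_{\nu_\tau}$. Choose $c_\alpha$ so that

$$\|u\|^\alpha=c_\alpha\int_0^\infty\big(1-e^{-t^2\|u\|^2/2}\big)t^{-1-\alpha}dt.\tag{A.14}$$

*Step 1: smoothing.* We use the standard conditionally Gaussian representation of symmetric stable laws (Samorodnitsky and Taqqu, 1994). Take a Poisson process of points $(t,y)$ with intensity $c_\alpha t^{-1-\alpha}dt\,\nu_\tau(dy)$, and let $T_i=\sum t^2\sin^2\pi y_i$. Let $Z$ be an independent standard Gaussian vector. By (A.14), the vector $(\sqrt{T_i}Z_i)_i$ has law $\mathcal S_{\nu_\tau}$. Non-degeneracy gives

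$$\mathbb ET_i^{-1/2}=(2\pi)^{-1/2}\int_{\mathbb R}\mathbb Ee^{-T_iu^2/2}\,du\le\int_{\mathbb R}e^{-c_0|u|^\alpha}du\le C.$$

Gaussian integration by parts then yields

$$|\partial_i\partial_jh_\tau(\theta)|=\big|\mathbb E[\partial_jh(\theta+Y)Z_iT_i^{-1/2}]\big|\le C.$$

Also, $h_\tau$ is $1$-Lipschitz.

*Step 2: interpolation.* Define

$$\Psi_\tau(y)=c_\alpha\int_0^\infty\mathbb E\big[h_\tau(t\Sigma(y)Z)-h_\tau(0)\big]t^{-1-\alpha}dt.$$

The expectation is $O(\min\{t,t^2\})$, so $\Psi_\tau$ is continuous on $\mathbb T^d$. Write $h(\theta)=\int\tilde h(u)e^{iu\cdot\theta}du$. By (A.14),

$$\Psi_\tau(y)=-\int\tilde h(u)\,\mathbb Ee^{iu\cdot Y}\,\|\Sigma(y)u\|^\alpha du.$$

Differentiating (A.3) in $\tau$ therefore gives

$$\frac d{d\tau}\int h\,d\mathcal S_{\nu_\tau}=\int\Psi_\tau\,d(\nu'-\nu).\tag{A.15}$$

*Step 3: Fourier coefficients.* The function $\Psi_\tau$ is even in each coordinate. With the signed measures $\Phi_m$ of Lemma 14, for $k\ne0$ we get

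$$\widehat\Psi_\tau(k)=c_\alpha\int_0^\infty t^{-1-\alpha}\int h_\tau(tz)\prod_i\Phi_{k_i}(dz_i)\,dt.$$

Integrate first over a coordinate $i$ with $|k_i|=|k|$. The measure $\Phi_{k_i}$ annihilates affine functions. By Step 1 and Lemma 14, this integral is at most

$$C|k|^{-1}\min\{t/|k|,\ t^2/|k|^2\}$$

in absolute value. Each other coordinate $j$ contributes a factor of at most $C/\max\{1,|k_j|\}$. Integrating over $t$ gives $|\widehat\Psi_\tau(k)|\le Cw_k$.

By (A.10), the Fourier series of $\Psi_\tau$ converges absolutely. Insert it into (A.15) and integrate over $\tau$. ∎

**Lemma 14.** *For $m\in\mathbb Z$ and $Z$ standard normal, define a signed measure on $\mathbb R$ by*

$$\int h\,d\Phi_m=\int_{-1/2}^{1/2}\mathbb Eh(Z\sin\pi y)\cos(2\pi my)\,dy.$$

*Then $\Phi_0$ is a probability measure. For $m\ne0$, the measure $\Phi_m$ is even, has total mass zero, and satisfies*

$$\int|z|^j\,|\Phi_m|(dz)\le C|m|^{-1-j},\qquad j=0,1,2.$$

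*Proof.* Only the last bound needs an argument. Put $\chi(s)=(2\pi)^{-1/2}|s|^{-1}e^{-1/(2s^2)}$ and $\chi(0)=0$. This function is smooth and even, with $|\chi^{(i)}(s)|\le C\min\{s^4,|s|^{-1-i}\}$ for $0\le i\le4$. The density of $\Phi_m$ at $z\ne0$ is

$$\phi_m(z)=\int_{-1/2}^{1/2}g_z(y)\cos(2\pi my)\,dy,\qquad g_z(y)=|z|^{-1}\chi\big(\sin(\pi y)/|z|\big).$$

The function $g_z$ is smooth and $1$-periodic. By the chain rule,

$$|g_z^{(4)}(y)|\le C\sum_{i=1}^4|z|^{-1-i}\,\big|\chi^{(i)}(\sin(\pi y)/|z|)\big|.$$

The integral over $y$ of each last factor is $O(|z|)$ for $|z|\le1$ and $O(|z|^{-4})$ for $|z|\ge1$. So $\|g_z^{(4)}\|_{L^1}\le C|z|^{-4}$. Four integrations by parts give $|\phi_m(z)|\le C|mz|^{-4}$.

We also have $|g_z(y)|\le C(|z|+|y|)^{-1}$ and $|g_z'(y)|\le C(|z|+|y|)^{-2}$. Estimate the integral directly on $|y|\le1/(2|m|)$, and integrate by parts once on the rest. This gives $|\phi_m(z)|\le C+C\log(1+1/|mz|)$.

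Use this bound for $|mz|\le1$ and the previous one for $|mz|>1$, and integrate against $|z|^j$. ∎

The last lemma counts resonant frequencies. It adapts the classical spacing argument for small-divisor sums to a perturbed frequency vector.

**Lemma 15.** *Let $\iota\in\{0,1\}$. Write $[t]=\langle t\rangle$ if $\iota=0$, and $[t]=|t|$ if $\iota=1$. Let $\delta\in(0,1)$, and suppose that*

$$[k\cdot\vartheta^0]\ge c_\delta|k|^\iota\,\Pi(k)^{-1-\delta}\qquad(k\ne0).$$

*Suppose also that $0<s\le C_0$, $\|\vartheta-\vartheta^0\|\le C_0s$, and $0\le K(t)\le\min\{1,C_0s^2/[t]^2\}$. For $N_1,\dots,N_d\ge1$, put $V=\prod_iN_i$ and $N=\max_iN_i$. Then*

$$\frac1V\sum_{k\ne0,\ |k_i|\le N_i}K(k\cdot\vartheta)\le Cs^{-\delta}\times\begin{cases}\min\{sN,\sqrt s\},&\iota=0,\\ s,&\iota=1.\end{cases}$$

*Proof.* Denote the left side by $E$. Always $E\le C$, so we may assume $s\le c_1$ for a small constant $c_1\le1$.

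Call real side lengths $n_i\in[1,N_i]$ *admissible* if

$$P^{1+\delta}m^{1-\iota}s\le c_1,\qquad\text{where } P=\prod_in_i,\quad m=\max_in_i.$$

For such lengths and $c_1$ small, every $k\ne0$ with $|k_i|\le n_i$ satisfies

$$[k\cdot\vartheta]\ge|k|^\iota\big(c_\delta P^{-1-\delta}-\sqrt d\,C_0m^{1-\iota}s\big)\ge g:=\tfrac12c_\delta P^{-1-\delta}.$$

Moreover, $s/g\le C$. Cover the summation range by $O(V/P)$ boxes with sides $n_i$. Within one box the numbers $k\cdot\vartheta$ are $g$-separated for $[\cdot]$, so the box contributes at most $C(1+s^2/g^2)\le C$. Hence

$$E\le C/P.\tag{A.16}$$

*Case 1: $(N_i)$ is admissible.* Take $n_i=N_i$. All the numbers $k\cdot\vartheta$ in the sum are then also at distance at least $g$ from zero. Since $V\le1/s$,

$$E\le\frac{Cs^2}{g^2V}\le\frac{Cs}{gV}\le CsV^\delta\le Cs^{1-\delta}.$$

This implies both claims.

*Case 2: $(N_i)$ is not admissible.* Then $P:=(c_1/(N^{1-\iota}s))^{1/(1+\delta)}$ is less than $V$. If $P\ge1$, any lengths $n_i\in[1,N_i]$ with product $P$ are admissible. If $P<1$, then (A.16) is trivial. Either way,

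$$E\le CN^{1-\iota}s^{1-\delta}.$$

This proves the claim unless $\iota=0$ and $N>s^{-1/2}$. In that case take $n_i=(c_1/s)^{1/(2+\delta)}$ in one coordinate with $N_i=N$, and $n_i=1$ in the others. These lengths are admissible, and (A.16) gives $E\le Cs^{1/2-\delta}$. ∎

## B. Proofs of the Results in Section 4

### B.1 Proof of Theorem 7

Write $G=Q\operatorname{diag}(g_i)Q^\top$ and $\omega_i=\sqrt{g_i-\gamma^2/4}$. The stationary parameter of (2) has the law of

$$\zeta\int_0^\infty e^{-\gamma t/2}\,Q\operatorname{diag}\big(\sin(\omega_it)/\omega_i\big)Q^\top dL_t.$$

This is the law of $A(G)Y$ with $Y\sim\mathcal S_{\nu_G}$, where now $A(G)=(2/\alpha)^{1/\alpha}Q\operatorname{diag}(1/\omega_i)$. The measure $\nu_G$ is the law of $T\omega/\pi$ modulo $\mathbb Z^d$, where $T$ is two-sided exponential with rate $\alpha\gamma/2$. Therefore

$$\hat\nu_G(k)=K(k\cdot\omega),\qquad K(t)=\frac{\varepsilon^2}{\varepsilon^2+t^2},\qquad\varepsilon=\frac{\alpha\gamma}4.$$

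The measures $\nu_G$ are non-degenerate, and $A$ and $\omega$ are uniformly Lipschitz on $\mathcal B$. The new $K$ satisfies $|K'|\le K/\varepsilon$ and has two intervals of monotonicity. These are the properties used in Proposition 11, so that proposition holds for $\mathcal G_n^{\rm sde}$ with $\omega$ in place of $\vartheta$.

Let $\omega^0=(\sqrt{\kappa_i})_i$, where $\kappa_i=\sigma_i+\lambda$ and the $\sigma_i$ are the distinct eigenvalues of $\mathbb Exx^\top$. The functions $\lambda\mapsto\sqrt{\sigma_i+\lambda}$ are linearly independent, since repeated differentiation of a relation gives a Vandermonde system. For each $i$, Theorem 1 therefore applies to the vector $(\omega^0_j/\omega^0_i)_{j\ne i}$ for almost every $\lambda$.

Given $k\ne0$, choose $i$ with $|k_i|=|k|$, and let $k'=(k_j)_{j\ne i}$. If $k'\ne0$, then

$$|k\cdot\omega^0|\ge\omega_i^0\Big\langle\sum_{j\ne i}k_j\omega^0_j/\omega^0_i\Big\rangle\ge c\,\Pi(k')^{-1-\delta}\ge c\,|k|\,\Pi(k)^{-1-\delta}.$$

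If $k'=0$, the final bound is immediate. So Lemma 15 applies with $\iota=1$ and $s=\gamma+n^{-1/2}\log n$. The dyadic decomposition of Section A.3 gives

$$B\le Cs^{-\delta}\log n\sum_N(1+\log N)^dN^{-\alpha}\cdot\frac N{s\sqrt n}\cdot s\le Cn^{-1/2+\delta/2}\log n.$$

Proposition 11 proves the first claim.

For $d=1$ and Hessian $g$, the stationary law is symmetric stable with scale

$$(2/\alpha)^{1/\alpha}\,\omega^{-1}\Big(b_0-\sum_{m\ge1}b_mK(m\omega)\Big)^{1/\alpha}.$$

The expression in parentheses is bounded below. Also $\omega\asymp1$ and $|tK'(t)|\le1/2$. So the scale is Lipschitz in $g$, uniformly in $\gamma$. Replacing one data point changes $g$ by at most $1/n$, which proves the second claim. ∎

### B.2 Proof of Proposition 8

For $\alpha=2$, the innovation $\eta\zeta\xi_j$ has covariance $2\eta^3\gamma I$. The variance formula for a second-order autoregression gives $\theta_\infty\overset d=\varphi(G)Z$, where $Z$ is standard Gaussian and

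$$\varphi(g)^2=\frac{2(1+r^2)}{g\,\big(2(1+r^2)-\eta^2g\big)}.$$

We have $2(1+r^2)-\eta^2g\ge(1+r)^2-\eta^2g\ge c$. So $\varphi$ is Lipschitz on $[\lambda,\lambda+1]$, uniformly in $\gamma$. The matrix function $G\mapsto\varphi(G)$ is then Lipschitz in the Frobenius norm. Using the same $Z$ for neighboring datasets bounds their $\mathcal W_1$ distance by $C/n$. ∎

## C. Proof of Theorem 9

In this appendix, constants do not depend on $\eta$. By (A.6), the stationary law for Hessian $g$ is symmetric stable with scale

$$\mathcal N(g)=J(g)\,F(\vartheta(\gamma,g))^{1/\alpha},\qquad J(g)=\frac a{\sin\pi\vartheta(\gamma,g)}.$$

Hence $\mathcal W_1(\mu_g,\mu_{g'})=m_\alpha|\mathcal N(g)-\mathcal N(g')|$. Since the data range over $[-1,1]$, neighboring datasets produce exactly the pairs $g,g'\in[\lambda,\lambda+1]$ with $|g-g'|\le1/n$.

We have the identity

$$4r^2\sin^2\pi\vartheta=\big(\eta^2g-(1-r)^2\big)\big((1+r)^2-\eta^2g\big).$$

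Together with (A.2) and $\bar\gamma^2<\lambda$, it shows that for $\eta\le\eta_0$, uniformly in $\gamma$ and $g$,

$$\vartheta\asymp\partial_g\vartheta\asymp a\asymp\eta,\qquad\varepsilon\le C\eta,\qquad J\asymp-J'\asymp1,\qquad F(\vartheta)\asymp1.\tag{C.1}$$

**Upper bound.** Let $m_0=1/(2\vartheta(\gamma,\lambda+1))\asymp1/\eta$, and split the series for $F$ at $m_0$.

If $m\le m_0$, then $t=m\vartheta\le1/2$, and $\sin\pi t\ge2t$ gives $|tK'(t)|\le1$. Hence

$$|\partial_gK(m\vartheta)|=|tK'(t)|\,\partial_g\vartheta/\vartheta\le C.$$

This part of the series is therefore $C$-Lipschitz in $g$.

In each block $jm_0<m\le(j+1)m_0$, the points $m\vartheta$ are $\vartheta$-separated modulo one. By (A.1), the sum of $K(m\vartheta)$ over the block is at most $C(1+\varepsilon^2/\vartheta^2)\le C$. Thus

$$0\le\sum_{m>m_0}b_mK(m\vartheta)\le C\sum_{j\ge1}(jm_0)^{-1-\alpha}\le C\eta^{1+\alpha}.$$

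With (C.1), this gives $|\mathcal N(g)-\mathcal N(g')|\le C(|g-g'|+\eta^{1+\alpha})$.

**Lower bound.** The image of $(\lambda+\frac12,\lambda+1)$ under $\vartheta(0,\cdot)$ is an interval of length at least $c\eta$ inside $(c\eta,C\eta)$. In this range, consecutive reciprocals of integers are $O(\eta^2)$ apart. So for small $\eta_0$ there are $g_0\in(\lambda+\frac12,\lambda+1)$ and an integer $q\asymp1/\eta$ with $\vartheta(0,g_0)=1/q$.

Choose $g_0'\in(g_0-\frac1n,\,g_0-\frac1{2n})$ such that $t':=\vartheta(0,g_0')$ is irrational. By the implicit function theorem, for small $\gamma$ there are $g_\gamma\to g_0$ and $g'_\gamma\to g_0'$ with

$$\vartheta(\gamma,g_\gamma)=1/q,\qquad\vartheta(\gamma,g_\gamma')=t'.$$

For small $\gamma$ these two Hessians come from neighboring datasets.

As $\gamma\to0$, the function $K$ converges pointwise to the indicator of $\mathbb Z$. By dominated convergence,

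$$F(t')\to b_0,\qquad F(1/q)\to b_0-\sum_{j\ge1}b_{jq}\le b_0-c\eta^{1+\alpha}.$$

By (C.1), we also have $J(g_\gamma')-J(g_\gamma)\ge c/n$. The two effects have the same sign, so for all sufficiently small $\gamma$,

$$\mathcal N(g'_\gamma)-\mathcal N(g_\gamma)\ge c\,(1/n+\eta^{1+\alpha}).\qquad∎$$
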